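# Tight Graph-Dependent Regret Bounds in Multi-Armed Bandits with Interference of Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the interference graph governs the minimax regret of a multi-armed bandit. The mean reward of each of $N$ units is a sum of interactions among at most $\beta$ treatments in its neighborhood. Order $\beta=1$ gives additive interference, and the largest order gives unrestricted interference. Let $D_v$ count the unknown parameters that involve the treatment of unit $v$. We prove that the minimax regret over $T$ rounds is

$$\frac{\sqrt T}{N}\sum_{v=1}^N\sqrt{D_v}$$

on every graph and for every number of arms, once $T$ exceeds a threshold that does not depend on $N$. The bounds match up to logarithmic factors for every fixed order and for unrestricted interference, and up to $(NT)^{o(1)}$ uniformly over all orders. The algorithm makes one offline oracle call per round, apart from logarithmically many extra calls. The lower bound hides a better assignment in a Gaussian prior through a rapid oscillation that adaptive experiments cannot detect. For a fixed order and number of arms, the same formula covers directed and bipartite interference and aggregate feedback.

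## 1 Introduction

In an online experiment on a network, treating one unit can change the rewards of others. A discount on one product moves the demand for its substitutes, and two discounts together may act differently from either alone. Multi-armed bandits (MABs) with *interference* model this situation. In each of $T$ rounds, a learner gives one of $k$ arms to each of $N$ units and observes their rewards. A known graph specifies which treatments can affect which rewards.

The basic question is which property of the graph determines the regret. Jamshidi et al. (2026) studied it when rewards are arbitrary functions of the neighborhood. Their bounds nearly match on graphs of bounded degree and on graphs made of a few cliques, and they leave a gap of up to $\sqrt N$ in general. Their regret is exponential in the degrees, and this is unavoidable for arbitrary rewards.

To learn on networks with large degrees, one must restrict the rewards. A standard restriction in causal inference bounds the *order* $\beta$ of the interactions (Cortez-Rodriguez et al., 2023). For $\beta=1$ the best arm can be chosen separately for each unit, and Wang et al. (2026) found the minimax regret for two arms. For $\beta\ge2$ the best arm of one unit depends on the arms of others. The usual lower-bound constructions then lose a polynomial factor, which equals $\sqrt N$ on the complete graph.

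We give a single formula for all graphs and all orders.

**Contributions**

- We introduce Nested UCB with Interference (NUCB-I). Its regret is $\tilde{\mathcal O}\big(\frac{\sqrt T}{N}\sum_v\sqrt{D_v}\big)$, and it uses the same offline oracle as Jamshidi et al. (2026).
- We prove a matching lower bound for every graph, every $k$ and every fixed $\beta$. This is the main technical result. On every $d$-regular graph with $d\ge\beta$, it gives the rate $\tilde\Theta\big(\sqrt{T(kd)^\beta}\big)$.
- We show that the formula holds up to $(NT)^{o(1)}$ for all orders simultaneously, and up to logarithmic factors for unrestricted interference.
- For fixed $k$ and $\beta$, we extend the characterization to arbitrary known interaction structures. One consequence is the rate $\tilde\Theta(\sqrt{N^{\beta+1}T})$ for bandit optimization of degree-$\beta$ polynomials on the hypercube.

**Paper Outline.** Section 2 defines the model. Section 3 gives the algorithm and its guarantee. Section 4 gives the lower bounds and the resulting characterization, Theorem 4.4. The proofs are in Appendix A.

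### 1.1 Related Work

Agarwal et al. (2024) introduced MABs with sparse network interference and obtained regret $\tilde{\mathcal O}(\sqrt{NTk^{\Delta+1}})$, where $\Delta$ is the maximum degree. Jamshidi et al. (2026) improved this bound and proved graph-dependent lower bounds. The closest tight result is that of Wang et al. (2026), which is the case $\beta=1$, $k=2$ of our formula. Gleich et al. (2026) obtain near-optimal bounds for low-dimensional parametric rewards. Rizk et al. (2022) bound an approximation regret for pairwise interactions on a graph.

Our algorithm follows the gap-weighted experimental design of Wagenmaker et al. (2021), whose regret bounds involve a Gaussian width. The greedy construction of the design resembles that of Agarwal et al. (2014). We add a nested bonus, which gives an explicit bound and is a sum of neighborhood functions. Width bounds need not be tight for adaptive learners. Maiti et al. (2026) give an action set on which adaptivity improves on them polynomially in best-arm identification.

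Our lower bound draws on two ideas from statistics. Priors that look alike under Gaussian noise can have different mean absolute values (Lepski et al., 1999; Cai and Low, 2011). A Gaussian can also be altered along one hidden direction in a way that is hard to find (Diakonikolas et al., 2017), for instance periodically (Bruna et al., 2021). We combine these ideas against adaptive policies and embed the construction in an arbitrary graph. The embedding uses the extraction of a spread subfamily, as in work on sunflowers (Alweiss et al., 2021). It also uses hypercontractivity and symmetrization (O'Donnell, 2014).

## 2 Problem Setup

There are $N$ units, $k\ge2$ arms and $M$ rewards. On a graph $M=N$, but a more general definition costs nothing.

**Definition 2.1 (Interaction Structure).** Each reward $i\in[M]$ has a known family $\mathcal S_i$ of subsets of $[N]$, closed under taking subsets. Its neighborhood is $N(i)=\bigcup_{S\in\mathcal S_i}S$, of size $s_i\ge1$. Every unit belongs to some neighborhood. The *order* $\beta$ is the largest size of a set in these families. We write $\mathcal F_i$ for the space of functions $A\mapsto\sum_{S\in\mathcal S_i}f_S(A_S)$ on $[k]^N$.

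**Definition 2.2 (Graph Model).** Let $\mathcal G$ be an undirected graph on $[N]$ with maximum degree $\Delta$, and let $1\le\beta\le\Delta+1$. In the graph model of order $\beta$, we have $M=N$, the set $N(i)$ consists of $i$ and its neighbors, and $\mathcal S_i$ contains all subsets of $N(i)$ of size at most $\beta$.

The choice $\beta=\Delta+1$ is the unrestricted model of Jamshidi et al. (2026).

An instance $\mathcal V$ has mean rewards $\mu_i\in\mathcal F_i$ with values in $[0,1]$. In round $t$, a policy $\pi$ uses the history to choose $A_t\in[k]^N$. It then observes $Y_{ti}=\mu_i(A_t)+\xi_{ti}$ for all $i$. Given the past and $A_t$, the noise variables are independent, centered and $1$-sub-Gaussian.

**Definition 2.3 (Regret).** With $\mu=\sum_i\mu_i$, let

$$Reg_T(\pi,\mathcal V)=\frac1M\,\mathbb E\sum_{t=1}^T\Big(\max_A\mu(A)-\mu(A_t)\Big),\qquad R_T^*=\inf_\pi\sup_{\mathcal V}Reg_T(\pi,\mathcal V).$$

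Fix an orthonormal basis $e_0\equiv1,e_1,\dots,e_{k-1}$ of the real functions on $[k]$ under the uniform law. It satisfies $\sum_{\alpha\ge1}e_\alpha(\cdot)^2\equiv k-1$. The *features* of reward $i$ are the products $\prod_{v\in S}e_{\alpha_v}(A_v)$, with support $S\in\mathcal S_i$ and $\alpha\in[k-1]^S$. They form an orthonormal basis of $\mathcal F_i$. Collect them in a vector $\phi_i(A)$. Then

$$\|\phi_i(A)\|^2=p_i:=\sum_{S\in\mathcal S_i}(k-1)^{|S|},\qquad \mu_i=\langle\theta_i,\phi_i\rangle,\quad\|\theta_i\|\le1 .$$

**Definition 2.4 (Parameter Degree).** The parameter degree of unit $v$ and the complexity of the structure are

$$D_v=\sum_{i\in[M]}\ \sum_{S\in\mathcal S_i:\,v\in S}(k-1)^{|S|},\qquad \Phi=\sum_{v\in[N]}\sqrt{D_v}.$$

We put $p=\sum_ip_i$, $T_0=\max_is_ip_i$ and $\Lambda=\log(8pT)$. Each of $N$, $M$, $k$ and $2^\beta$ is at most $p$, so $\beta\le2\Lambda$. The letters $C$ and $c$ denote positive absolute constants. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\Lambda$.

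In the graph model, the number of features of reward $i$ that involve a given $v\in N(i)$ is nondecreasing in $s_i$. It lies between $(p_i-1)/s_i$ and $\beta p_i/s_i$. Hence

$$\frac12\sum_{i\in N(v)}\frac{p_i}{s_i}\le D_v\le\beta\sum_{i\in N(v)}\frac{p_i}{s_i},\qquad D_v\le\beta\max_ip_i. \tag{1}$$

## 3 Upper Bound

A union bound over all assignments charges every parameter for $k^N$ possibilities. NUCB-I charges less to parameters that involve only the most influential units.

**Levels.** Number the units so that $D_1\ge\dots\ge D_N$. Unit $v$ has level $\ell$ if $2^{\ell-1}\le v<2^\ell$, and the last level is $\bar\ell=\lfloor\log_2N\rfloor+1$. The level of a feature is the largest level in its support. Constant features have level $0$. Let $n_\ell\ge1$ count the features of level $\ell$ over all rewards. Sort each $\phi_i$ by level, and let $\phi_{i\ell}$ be its part of level at most $\ell$.

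**Bonus.** The algorithm runs in phases. Let $V_i=M^{-1}I+\sum_t\phi_i(A_t)\phi_i(A_t)^\top$, where the sum is over the rounds played so far in the current phase. Let $V_{i\ell}$ be the leading block that corresponds to $\phi_{i\ell}$. Set $g_{i\ell}=\phi_{i\ell}^\top V_{i\ell}^{-1}\phi_{i\ell}$ and $g_{i,-1}=0$. The bonus is

$$\Gamma(A)=\sum_{\ell=0}^{\bar\ell}\frac1{n_\ell}\sum_{i\in[M]}\log\frac{1+g_{i\ell}(A)}{1+g_{i,\ell-1}(A)} .$$

**Empirical Mean Reward.** At the end of phase $r$, using only that phase's data, set

$$\hat\theta_i=V_i^{-1}\sum_t\phi_i(A_t)Y_{ti},\qquad \hat\mu_r(A)=\sum_i\mathbb 1\{g_{i\bar\ell}(A)\le1\}\langle\hat\theta_i,\phi_i(A)\rangle. \tag{2}$$

**Treatment Assignment.** The target accuracy of phase $r$ is $\epsilon_r=C_1\big(2^{-r}\Phi\sqrt\Lambda+4^{-r}\Lambda p\big)$, for an absolute constant $C_1$.

> **Algorithm 1: Nested UCB with Interference (NUCB-I)**
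>
> Set $\hat\mu_0\equiv0$. For $r=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Reset every $V_i$ to $M^{-1}I$.
> 2. Find an assignment $A$ that maximizes $\hat\mu_{r-1}(A)+4^r\epsilon_r\Gamma(A)$.
> 3. If this maximum exceeds $\max\hat\mu_{r-1}+\epsilon_r$, play $A$, update the matrices $V_i$, and return to step 2.
> 4. Otherwise, compute $\hat\mu_r$ by (2) and end the phase.

Both maximizations have the form $\max_A\sum_if_i(A_{N(i)})$. This is the offline oracle assumed by Jamshidi et al. (2026). For $\beta\ge2$, optimization is NP-hard even with known rewards, since it includes Max-Cut.

**Theorem 3.1 (Parameter-Degree Regret Upper Bound).** *For every interaction structure, instance and horizon, NUCB-I satisfies*

$$Reg_T\le\frac CM\Big(\Lambda^{5/2}\Phi\sqrt T+\Lambda^4p\Big).$$

*If $T\ge\max_vD_v$, then $Reg_T\le C\Lambda^4\Phi\sqrt T/M$.*

## 4 Lower Bounds

All hard instances below have standard Gaussian noise. We first record what the usual method gives, namely planting one good assignment in each of several disjoint blocks. For $B\subseteq[N]$, let $p(B)$ count the nonconstant features, over all rewards, whose support lies in $B$.

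**Theorem 4.1 (Block Regret Lower Bound).** *If $T\ge T_0$ and $B_1,\dots,B_n$ are disjoint sets of units, then*

$$R_T^*\ge\frac{3\sqrt T}{16M}\sum_{j=1}^n\sqrt{p(B_j)} .$$

For such horizons, a single block recovers the first lower bound of Jamshidi et al. (2026), with no condition on $k$. Disjoint neighborhoods recover their second bound. Singletons give $\frac3{16}\Phi\sqrt T/M$ when $\beta=1$. On the complete graph with fixed $\beta\ge2$, however, every choice of blocks falls short of $\Phi$ by a factor of order $\sqrt N$.

To gain this factor, we use a small set of *address* units and a large set of $n$ *switches*. The effect of switch $j$ is a random function of the address. Under a Gaussian prior it is standard normal at each address, after scaling. The optimum is then about $n\sqrt{2/\pi}$, because there are few addresses.

We now pick a secret address and multiply the density of each effect at that address by $1-\cos(\omega z)$. This removes mass near zero and raises the optimum by order $n/\omega^2$. The change is invisible as long as every effect at the secret address retains a constant posterior variance, since the cosine then averages to $e^{-\Omega(\omega^2)}$. With polylogarithmic $\omega$, the learner cannot benefit from pooling its evidence across switches.

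**Theorem 4.2 (Lower Bound for Arbitrary Structures).** *For every interaction structure and every $T\ge T_0$,*

$$R_T^*\ge(k\Lambda)^{-C\beta}\,\frac{\Phi\sqrt T}M .$$

On graphs, a more elaborate embedding removes the loss in $k$.

**Theorem 4.3 (Lower Bound for Arbitrary Graphs).** *In the graph model, for every $k\ge2$ and every $T\ge(\Delta+1)^2\max_ip_i$,*

$$R_T^*\ge\Lambda^{-C\beta^2}\,\frac{\Phi\sqrt T}N .$$

### 4.1 Tight Bounds on Every Graph

**Theorem 4.4 (Minimax Regret).** *Consider any graph, any $k\ge2$ and any order $\beta$. If $T\ge(\Delta+1)^2\max_ip_i$, then $\Lambda=\mathcal O(\log(NT))$ and*

$$\max\Big\{\Lambda^{-C\beta^2},\frac c{(\Delta+1)^3}\Big\}\ \le\ \frac{R_T^*}{\frac{\sqrt T}N\sum_v\sqrt{D_v}}\ \le\ C\Lambda^4 .$$

*In particular, $R_T^*=\tilde\Theta\big(\frac{\sqrt T}N\sum_v\sqrt{D_v}\big)$ for every fixed $\beta$ and for $\beta=\Delta+1$. For all $\beta$, the two bounds are within a factor $\exp(C\Lambda^{2/3}\log\Lambda)=(NT)^{o(1)}$ of each other.*

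By (1), all $d$-regular graphs with $d\ge\beta$ have the rate $\tilde\Theta(\sqrt{T(kd)^\beta})$ for fixed $\beta$.

On irregular graphs, the degree sequence does not determine the regret. Take $k=\beta=2$, so that $D_v=\sum_{i\in N(v)}s_i$, and let $N=d^2$. A clique on $d$ nodes together with a perfect matching on the other nodes has minimax regret $\tilde\Theta(\sqrt T)$. A union of $d$ stars on $d$ nodes each has the same degrees, but its minimax regret is $\tilde\Theta(N^{1/4}\sqrt T)$.

**Remark 4.5.** In the unrestricted model, $\Delta+1\le\log_2T$ at these horizons, so powers of $\Delta$ are logarithmic factors. Tightness in this sense can also be deduced from the bounds of Jamshidi et al. (2026). We do not determine the exact power of $\Delta$ in that model. The polynomial improvement concerns fixed orders $\beta\ge2$, where $T$ may be polynomial in $\Delta$.

Theorems 3.1 and 4.2 also give the following.

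**Corollary 4.6.** *Fix $k$ and $\beta$. Every interaction structure has $R_T^*=\tilde\Theta(\Phi\sqrt T/M)$ for $T\ge\max\{T_0,\max_vD_v\}$.*

This covers directed graphs and experiments whose treatment units and outcome units differ. With $M=1$ it covers aggregate feedback. For example, an unknown degree-$\beta$ polynomial on $\{\pm1\}^N$ has $D_v=\Theta(N^{\beta-1})$, so its minimax regret is $\tilde\Theta(\sqrt{N^{\beta+1}T})$.

## 5 Conclusion

The minimax regret under network interference is a sum over units, in which each unit contributes the square root of the number of parameters that its treatment touches. An oracle-based algorithm attains this rate on every graph, and a hidden oscillation in a Gaussian prior shows that no policy does substantially better. We have not optimized the logarithmic factors. Their exact form, the regret at shorter horizons, and the dependence on $k$ outside the graph model remain open.

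## A Omitted Proofs

### A.1 Proofs of Section 3

We begin with two counting facts:

$$p\le2\sum_vD_v\le2\Phi^2,\qquad\sum_{\ell=0}^{\bar\ell}\sqrt{2^\ell n_\ell}\le4\Phi. \tag{3}$$

The first holds because every reward has a nonconstant feature. For the second, $\sqrt{n_0}=\sqrt M\le\Phi$, and $n_\ell\le2^{\ell-1}D_{2^{\ell-1}}$ for $\ell\ge1$. Since $D_v$ is nonincreasing, $\sum_{\ell\ge1}2^{\ell-1}\sqrt{D_{2^{\ell-1}}}\le2\Phi$.

Write $V_i=Q_iQ_i^\top$ with $Q_i$ lower triangular, and let $u_{i\ell}(A)$ be the level-$\ell$ block of $Q_i^{-1}\phi_i(A)$. By triangularity, $u_{i\ell}$ depends only on the units $v<2^\ell$, and $\|u_{i\ell}\|^2=g_{i\ell}-g_{i,\ell-1}$. In particular, every summand of $\Gamma$ is nonnegative.

**Lemma A.1.** *Fix the assignments of a phase. With probability at least $1-1/(MT)$, the estimate (2) satisfies, for all $A$,*

$$|\hat\mu_r(A)-\mu(A)|\le C_2\Big(\Phi\sqrt{\Lambda\Gamma(A)}+\Lambda p\,\Gamma(A)\Big),$$

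*where $\Gamma$ is computed at the end of the phase and $C_2\ge1$ is an absolute constant.*

*Proof.* Let $U(A)=\{i:g_{i\bar\ell}(A)>1\}$. The level-$\ell$ inner sum in $\Gamma$ is at most $n_\ell\Gamma$. Also $\log\frac{1+y}{1+x}\ge\frac{y-x}2$ for $0\le x\le y\le1$. Therefore

$$|U(A)|\le\frac{p\,\Gamma(A)}{\log2},\qquad\sum_{i\notin U(A)}\|u_{i\ell}(A)\|^2\le2n_\ell\Gamma(A). \tag{4}$$

The omitted rewards contribute an error of at most $|U(A)|$. The ridge bias of reward $i$ is at most $\sqrt{g_{i\bar\ell}/M}$. By Cauchy–Schwarz, (3) and (4), its sum over $i\notin U(A)$ is at most $\sqrt{2p\Gamma}\le2\Phi\sqrt\Gamma$.

It remains to bound the noise. The vectors $Z_i=Q_i^{-1}\sum_t\phi_i(A_t)\xi_{ti}$ are jointly $1$-sub-Gaussian, because $\sum_t\phi_i(A_t)\phi_i(A_t)^\top\preceq V_i$. Let $Z_{i\ell}$ be their level blocks. For $U\subseteq[M]$, put

$$X_{\ell,U}(A)=\sum_{i\notin U}\langle u_{i\ell}(A),Z_{i\ell}\rangle .$$

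The noise in $\hat\mu_r(A)$ is $\sum_\ell X_{\ell,U(A)}(A)$.

For each pair $(\ell,U)$ there are at most $k^{2^\ell}$ distinct variables $X_{\ell,U}(A)$. Allow each of them the failure probability $k^{-2^\ell}M^{-|U|}/(e(\bar\ell+1)MT)$. Since $\sum_UM^{-|U|}\le e$, these probabilities sum to at most $1/(MT)$. Outside the failure event, the sub-Gaussian tail bound and (4) give

$$|X_{\ell,U(A)}(A)|\le C\sqrt{n_\ell\Gamma(A)\,\Lambda\,(2^\ell+|U(A)|)} .$$

Sum over $\ell$, using (3), (4) and $\sum_\ell\sqrt{n_\ell}\le\sqrt{(\bar\ell+1)p}$. ∎

**Lemma A.2.** *The bonuses $\Gamma(A_t)$ of the assignments played in one phase, each evaluated before its update, sum to at most $C\Lambda^2$. Every phase $r$ that is started has $4^r\le12T$.*

*Proof.* Playing $A$ multiplies $\det V_{i\ell}$ by $1+g_{i\ell}(A)$. So $\Gamma(A_t)$ is the increment of

$$\sum_\ell\frac1{n_\ell}\sum_i\log\frac{\det V_{i\ell}}{\det V_{i,\ell-1}},$$

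where $\det V_{i,-1}=1$. Each ratio is the product of the squared diagonal entries of $Q_i$ at level $\ell$. Each squared entry starts at $1/M$ and never exceeds $1+Tp$. The total increase is thus at most $(\bar\ell+1)\log(M(1+Tp))\le C\Lambda^2$.

After $t$ rounds of a phase, level $0$ alone gives $\Gamma\ge1/(t+2)$ everywhere. When phase $r$ ends, $\Gamma\le4^{-r}$ at a maximizer of $\hat\mu_{r-1}$. Hence a completed phase has $4^r\le T+2$, which proves the second claim. ∎

**Proof of Theorem 3.1.** Take $C_1=20C_2$. The assignments of a phase are determined by the earlier phases, so Lemma A.1 applies conditionally. Failures add at most $C\Lambda$ to $M\cdot Reg_T$. Assume from now on that none occurs.

Let $G=\max\mu-\mu$ and $\hat G_r=\max\hat\mu_r-\hat\mu_r$. We claim that

$$\hat G_r\le2G+\epsilon_r,\qquad G\le2\hat G_r+\epsilon_r. \tag{5}$$

This holds for $r=0$ because $\epsilon_0\ge M$. At the end of phase $r$, we have $4^r\Gamma\le1+\hat G_{r-1}/\epsilon_r$ everywhere. Lemma A.1, the induction hypothesis and $\epsilon_{r-1}\le4\epsilon_r$ give

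$$|\hat\mu_r-\mu|\le\frac{\epsilon_r+\hat G_{r-1}}{20}\le\frac{\epsilon_r}4+\frac G{10}.$$

It follows that $|\max\hat\mu_r-\max\mu|\le\epsilon_r/4$. Hence $|\hat G_r-G|\le\epsilon_r/2+G/10$, which implies (5).

An assignment played in phase $r$ passes the test in step 3. By (5), it satisfies

$$G(A_t)\le4\big(\epsilon_r+\hat G_{r-1}(A_t)\big)\le4^{r+1}\epsilon_r\Gamma(A_t).$$

By Lemma A.2, phase $r$ costs at most $C\Lambda^2(2^r\Phi\sqrt\Lambda+\Lambda p)$. Summing over $4^r\le12T$ proves the first bound. If $T\ge\max_vD_v$, then $p\le2\sum_vD_v\le2\Phi\sqrt T$, which gives the second. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Discard empty blocks. Let $\phi_i^j$ be the vector of nonconstant features of reward $i$ supported in $B_j$, and let $p_{ij}$ be its dimension. Draw $H$ uniformly from $[k]^N$ and set

$$\mu_i=\frac12+\sum_jf_{ij},\qquad f_{ij}(A)=\frac{\langle\phi_i^j(A),\phi_i^j(H)\rangle}{4\sqrt{Tp(B_j)}} .$$

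The instance is valid, because $\sum_j|f_{ij}|\le\frac14\sum_j\sqrt{p_{ij}/T}\le\frac14\sqrt{s_ip_i/T}\le\frac14$. The function $f_j=\sum_if_{ij}$ satisfies $|f_j|\le f_j(H)=a_j:=\frac14\sqrt{p(B_j)/T}$.

If the terms $f_{ij}$ of block $j$ are deleted, the history becomes independent of $H_{B_j}$. For fixed $A$, averaging over $H_{B_j}$ gives $\mathbb Ef_j(A)=0$ and $\mathbb E\sum_if_{ij}(A)^2=1/(16T)$. So the KL divergence of the modified history law from the original one averages to $1/32$. By Pinsker's inequality, their total variation distance averages to at most $1/8$. Thus $\mathbb E\sum_tf_j(A_t)\le Ta_j/4$ in the original instance. Comparing with the assignment $H$ gives total regret at least $\frac34T\sum_ja_j$. ∎

#### Hiding an address

For the rest of the appendix, $C_0$ is a sufficiently large absolute constant and

$$q=\lceil C_0\Lambda^2\rceil,\qquad\eta=\frac1{8q},\qquad\gamma=q^{-6\beta}.$$

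We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21). It states that a polynomial $f$ of degree at most $\beta$ in independent uniform signs satisfies $\|f\|_{2q}^2\le(2q-1)^\beta\|f\|_2^2$.

**Definition A.3 (Template).** A template with $n\ge1$ switches and weight $m\in[1,p]$ consists of:

- maps $\psi_{ij}:[k]^N\to E_j$ for $i\in[M]$ and $j\in[n]$, with coordinates in $\mathcal F_i$, where the Euclidean spaces $E_j$ have total dimension at most $p$;
- nonnegative penalties $h_i\in\mathcal F_i$;
- a random assignment $H$.

With $\psi_j=\sum_i\psi_{ij}$, $h=\sum_ih_i$ and $\varepsilon=\sqrt{\gamma m/T}$, we require three properties.

**(T1)** Everywhere, $\|\psi_j\|=1$, $\sum_j\|\psi_{ij}\|^2\le p_i/m$ and $\varepsilon h_i\le1/4$. Also $h(H)=0$.

**(T2)** The assignments are partitioned into classes. On each class $h$ is constant, and $(\psi_j)_j$ ranges over exactly the $2^n$ sign changes $(\pm u_j)_j$ of one tuple. Moreover, $\sum_{\text{classes}}e^{-\eta h}\le e^{\eta^2n/2}$.

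**(T3)** For each $j$ and each fixed sequence $A_1,\dots,A_T$, the matrix $J_j=\varepsilon^2\sum_{t,i}\psi_{ij}(A_t)\psi_{ij}(A_t)^\top$ satisfies

$$\mathbb P\big(\psi_j(H)^\top(I+J_j)^{-1}\psi_j(H)<1/2\big)\le e^{-q}.$$

**Lemma A.4.** *If a template exists and $T\ge T_0$, then $MR_T^*\ge g:=\eta n\sqrt{\gamma mT}$.*

*Proof.* Fix a policy. For $w=(w_j)\in\prod_jE_j$, define

$$\mu_i^w=\frac12+\varepsilon\Big(\sum_j\langle w_j,\psi_{ij}\rangle-h_i\Big),\qquad \mathrm{OPT}(w)=\max_A\sum_i\mu_i^w(A).$$

We allow means outside $[0,1]$ until the last step. Under the prior $\mathbb P_0$, the vector $w$ is standard Gaussian. Under $\mathbb P_1$, we first draw $H$ and then give $w$ the following density relative to $\mathbb P_0$:

$$\rho_H(w)=\prod_{j=1}^n\frac{1-\cos(\sqrt q\,z_j)}{1-e^{-q/2}},\qquad z_j=\langle w_j,\psi_j(H)\rangle .$$

*Step 1: the optima differ.* By (T2),

$$\mathrm{OPT}(w)=\frac M2+\varepsilon\max_{\text{classes}}\Big(\sum_j|\langle w_j,u_j\rangle|-h\Big).$$

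Each sum is $\sqrt n$-Lipschitz in $w$ and has mean $n\sqrt{2/\pi}$ under $\mathbb P_0$. By Gaussian concentration, its centered moment generating function at $\eta$ is at most $e^{\eta^2n/2}$. Bounding the maximum by a sum of exponentials and using (T2), we get

$$\mathbb E_0\mathrm{OPT}\le M/2+\varepsilon n\big(\sqrt{2/\pi}+\eta\big).$$

Let $f(z)=ze^{-z^2/2}/\sqrt{2\pi}$. For a standard normal $Z$, three integrations by parts give

$$\mathbb E\big[|Z|\cos(\sqrt qZ)\big]=2\int_0^\infty f(z)\cos(\sqrt qz)\,dz=-\frac{2f'(0)}q+\mathcal O(q^{-3/2})\le-\frac1{2q}.$$

Hence $\mathbb E_1|z_j|\ge\sqrt{2/\pi}+4\eta$. Using the class of $H$ as a candidate for the maximum, we obtain

$$T\big(\mathbb E_1\mathrm{OPT}-\mathbb E_0\mathrm{OPT}\big)\ge3\eta\varepsilon nT=3g. \tag{6}$$

*Step 2: the histories are close.* Let $\mathcal H$ be the full history. For fixed $H$, its likelihood ratio relative to $\mathbb P_0$ is $\mathbb E_0[\rho_H(w)\mid\mathcal H]$.

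The policy's factors in the likelihood do not involve $w$. So the posterior under $\mathbb P_0$ is Gaussian, and the $j$-th diagonal block of its precision matrix is $I+J_j$. Given $\mathcal H$ and $(w_{j'})_{j'\ne j}$, the variable $z_j$ is therefore Gaussian with variance $\psi_j(H)^\top(I+J_j)^{-1}\psi_j(H)$. If this variance is at least $1/2$, the conditional mean of $1-\cos(\sqrt qz_j)$ is at least $1-e^{-q/4}$.

Suppose that all $n$ variances are at least $1/2$. The factors of $\rho_H$ are nonnegative, so we can remove them one at a time. This gives

$$\mathbb E_0[\rho_H\mid\mathcal H]\ge(1-e^{-q/4})^n\ge1-ne^{-q/4}.$$

For each fixed history, (T3) shows that this holds except with probability $ne^{-q}$ over $H$. The total variation distance between the two history laws thus satisfies

$$\mathrm{TV}\le\mathbb E_0\mathbb E_H\big(1-\mathbb E_0[\rho_H\mid\mathcal H]\big)_+\le2ne^{-q/4}.$$

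*Step 3: the rewards are close.* The density of $z_j$ under $\mathbb P_1$ is symmetric and at most three times the normal density. So $\mathbb E_1e^{tz_j}\le1+3(e^{t^2/2}-1)\le e^{3t^2/2}$. Under both priors, $w$ is therefore sub-Gaussian with variance proxy $3$.

Let $X=\sum_{t,i}Y_{ti}$. We have $|\sum_i\mu_i^w|\le M+\varepsilon\sum_j\|w_j\|$, and $M,n,\varepsilon^2\le p$. Hence $X$ and the total regret have second moments at most $e^{C\Lambda}$ under both priors, with $C$ independent of $C_0$. On the other hand, $g\ge\eta\sqrt\gamma\ge q^{-8\Lambda}$. For large $C_0$, Cauchy–Schwarz gives

$$|\mathbb E_1X-\mathbb E_0X|\le\sqrt{2\,\mathrm{TV}\,(\mathbb E_0X^2+\mathbb E_1X^2)}\le g .$$

Since $\mathbb E_0X\le T\,\mathbb E_0\mathrm{OPT}$, inequality (6) shows that the expected total regret under $\mathbb P_1$ is at least $2g$.

*Step 4: the means are bounded.* Fix $i$ and $A$. By (T1) and $T\ge s_ip_i$,

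$$\mathbb P_1\Big(\varepsilon\Big|\sum_j\langle w_j,\psi_{ij}(A)\rangle\Big|>\frac14\Big)\le2\exp\Big(-\frac T{96\gamma p_i}\Big)\le2e^{-qs_i}.$$

Reward $i$ depends on only $s_i$ treatments. By a union bound, all means lie in $[0,1]$ except with probability $2Me^{-q/2}$. By Cauchy–Schwarz, the exceptional values of $w$ contribute at most $g$ to the expected total regret. So some valid instance has total regret at least $g$. ∎

#### Arbitrary structures

A *term* is a pair $(i,S)$ with $S\in\mathcal S_i$. Let $\bar D_v$ count the terms that contain $v$, so that $D_v\le k^\beta\bar D_v$.

**Lemma A.5.** *There are a set $W$ of units and a number $D\ge1$ such that each $v\in W$ lies in at least $D$ terms contained in $W$, and*

$$|W|\sqrt D\ge\frac1{\bar\ell\sqrt{2\beta}}\sum_v\sqrt{\bar D_v}.$$

*Proof.* Repeatedly delete a unit that lies in the fewest remaining terms, together with those terms. Name the units $v_N,\dots,v_1$ in order of deletion, and let $o_j$ count the terms deleted with $v_j$. Put $b=\max_jj\sqrt{o_j}$.

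For each power of two $x\le N$,

$$\sum_{x\le j<2x}\bar D_{v_j}\le\beta\sum_{j\ge x}o_j\le\frac{2\beta b^2}x .$$

By Cauchy–Schwarz, $\sum_{x\le j<2x}\sqrt{\bar D_{v_j}}\le\sqrt{2\beta}\,b$. There are $\bar\ell$ such ranges. Take $W=\{v_1,\dots,v_j\}$ and $D=o_j$ for an index $j$ that attains $b$. ∎

**Lemma A.6.** *For $0<\delta\le1/25$, there are disjoint sets $P,Q\subseteq W$ with $|P|\ge|W|/2$ and $|Q|\le16\delta|P|$, such that every $v\in P$ has at least $\frac12\big(\frac{\delta^2}{20\beta}\big)^\beta D$ terms of the form $(i,S\cup\{v\})$ with $S\subseteq Q$.*

*Proof.* Put each unit of $W$ in $Q$ independently with probability $\delta$. Fix $v\in W$, and let $\mathcal L$ be the set of pairs $(i,S)$ with $S\subseteq W\setminus\{v\}$ and $S\cup\{v\}\in\mathcal S_i$.

Set $\kappa=20\beta/\delta$, and choose a set $Z$ that maximizes $\kappa^{|Z|}\,|\{(i,S)\in\mathcal L:S\supseteq Z\}|$. Let

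$$\mathcal L'=\{(i,S\setminus Z):(i,S)\in\mathcal L,\ S\supseteq Z\}.$$

Closure under subsets gives $\mathcal L'\subseteq\mathcal L$. By maximality, $|\mathcal L'|\ge\kappa^{-\beta}D$, and any set $Z'$ lies in at most a fraction $\kappa^{-|Z'|}$ of the members of $\mathcal L'$.

Let $X=|\mathcal L'|^{-1}\sum_{(i,S)\in\mathcal L'}\delta^{-|S|}\mathbb 1\{S\subseteq Q\}$, so $\mathbb EX=1$. For independent uniform members $S,S'$ of $\mathcal L'$,

$$\mathbb EX^2=\mathbb E\,\delta^{-|S\cap S'|}\le\mathbb E\sum_{Z'\subseteq S}(\delta\kappa)^{-|Z'|}\le e^{1/20}.$$

By Chebyshev's inequality, $X\ge1/2$ with probability at least $0.79$. In that case at least $\delta^\beta|\mathcal L'|/2$ members lie in $Q$, so $v$ has the required number of terms.

Let $P$ consist of the units outside $Q$ that have this many terms. Then $\mathbb E|W\setminus P|\le|W|/4$. By Markov's inequality, with positive probability both $|P|\ge|W|/2$ and $|Q|\le8\delta|W|$. ∎

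**Proof of Theorem 4.2.** Apply the two lemmas with $\delta=\eta^2/32$. For each $v\in P$, select exactly $m=\big\lceil\frac12(\frac{\delta^2}{20\beta})^\beta D\big\rceil$ of the resulting terms. The switches are the $n=|P|$ units of $P$.

Write $x_u=1$ if $A_u=1$, and $x_u=-1$ otherwise. The space $E_v$ has one coordinate for each selected term $(i,S\cup\{v\})$. This coordinate equals $m^{-1/2}x_v\prod_{u\in S}x_u$ in $\psi_{iv}$, and it is zero in $\psi_{i'v}$ for $i'\ne i$. There are no penalties. The assignment $H$ has independent uniform signs on $Q$ and positive signs elsewhere.

All selected terms are distinct, which gives the dimension bound and (T1). For (T2), group the assignments by $x_Q$. There are $2^{|Q|}\le e^{\eta^2n/2}$ classes.

For (T3), consider

$$X=\psi_v(H)^\top J_v\psi_v(H)=\varepsilon^2\sum_{t,i}\langle\psi_{iv}(A_t),\psi_v(H)\rangle^2 .$$

Orthogonality of the monomials gives $\mathbb EX=\varepsilon^2T/m=\gamma$. The triangle inequality and Bonami's inequality give $\|X\|_q\le(2q)^\beta\gamma\le1/(2e)$. Hence $\mathbb P(X>1/2)\le e^{-q}$. Since $(I+J_v)^{-1}\succeq I-J_v$, property (T3) follows.

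Finally, $n\sqrt m\ge k^{-\beta/2}q^{-C\beta}\Phi$. Lemma A.4 completes the proof. ∎

#### Arbitrary graphs and any number of arms

For large $k$, we replace Bonami's inequality by a moment bound that does not depend on the alphabet.

**Lemma A.7.** *Let $y_1,y_2,\dots$ be finitely many independent variables, and let $F=\sum_{1\le|S|\le\beta}F_S(y_S)$ be vector-valued. Suppose that each $F_S$ averages to zero over each one of its variables. Suppose also that $\|F_S\|^2\le b_S$, where $\sum_{S\ni u}b_S\le\theta$ for every $u$. Then*

$$\big(\mathbb E\|F\|^{2q}\big)^{1/q}\le(8q)^\beta\big(\mathbb E\|F\|^2+q\beta\theta\big).$$

*Proof.* Let $Z$ be a centered random vector, $Z'$ an independent copy, and $\sigma$ an independent uniform sign. For every fixed vector $a$, convexity gives

$$\mathbb E\|a+Z\|^{2q}\le\mathbb E\|a+\sigma(Z-Z')\|^{2q}\le\mathbb E\|a+2\sigma Z\|^{2q}.$$

Applying this to one variable at a time yields

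$$\mathbb E\|F\|^{2q}\le\mathbb E\Big\|\sum_S2^{|S|}F_S\prod_{u\in S}\sigma_u\Big\|^{2q}.$$

Condition on $y$. Apply the triangle inequality in $L^q$ to the squared coordinates, and then Bonami's inequality to each coordinate. The right side is at most $(8q)^{\beta q}\,\mathbb EX^q$, where $X=\sum_S\|F_S\|^2$.

For $l<q$, expand $X^{l+1}$ and fix its first $l$ sets. The summands of the last factor whose sets meet their union add up to at most $q\beta\theta$. The other summands are independent of the first $l$ factors. Thus $\mathbb EX^{l+1}\le(\mathbb EX+q\beta\theta)\,\mathbb EX^l$. Orthogonality gives $\mathbb EX=\mathbb E\|F\|^2$, and the claim follows. ∎

**Proof of Theorem 4.3.** Theorem 4.1 with singletons covers $\beta=1$, and Theorem 4.2 covers $k\le3$. Assume $\beta\ge2$ and $k\ge4$, and set

$$L=q^{6\beta},\qquad K=q^4L,\qquad\delta=\frac1{q^5L},\qquad s_*=q^{50\beta}.$$

Call $i$ *large* if $s_i\ge s_*$, and *small* otherwise. Put $\lambda_i=s_i^{\beta-1}$ for large $i$ and $\lambda_i=0$ for small $i$. Define

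$$a_v=\sum_{i\in N(v)}\lambda_i,\qquad\Psi=\sum_v\sqrt{a_v}=\sum_{i\text{ large}}\lambda_i\sum_{v\in N(i)}a_v^{-1/2}.$$

*Step 1: small units.* A large reward $i$ has at most $k^\beta\lambda_i$ features that involve a given unit. A small $i$ with a large neighbor satisfies $p_i\le k^\beta s_*^\beta\le k^\beta s_*a_i$. Let $\mathcal I$ be the set of the remaining small units. Then

$$\Phi\le2s_*^2\,k^{\beta/2}\Psi+s_*\sum_{i\in\mathcal I}\sqrt{p_i-1}.$$

For $i\in\mathcal I$, the set $N(i)$ meets at most $s_*^2$ neighborhoods, including itself. Greedy coloring splits $\mathcal I$ into $s_*^2$ groups, each with disjoint neighborhoods. Theorem 4.1 then gives $NR_T^*\ge cs_*^{-2}\sqrt T\sum_{i\in\mathcal I}\sqrt{p_i-1}$. By Lemma A.4, it now suffices to assume $\Psi>0$ and to build a template with

$$n\sqrt m\ge q^{-C\beta^2}k^{\beta/2}\Psi. \tag{7}$$

*Step 2: an inequality for undirected graphs.* We claim that

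$$\sum_i\sqrt{s_i\lambda_i}\le4\Psi. \tag{8}$$

Let $i$ be large. If at least half of the units $v\in N(i)$ have $s_v\ge s_i$, then $s_i\lambda_i\le2a_i$. These $i$ contribute at most $\sqrt2\,\Psi$. For every other large $i$, we have $\sqrt{s_i\lambda_i}\le2\sum_{v\in N(i)}\sqrt{\lambda_i/s_v}$. By Cauchy–Schwarz, these contribute at most $2\sum_vs_v^{-1/2}\sum_{i\in N(v)}\sqrt{\lambda_i}\le2\Psi$.

*Step 3: the address units.* For large $i$ and $v\in N(i)$, call $(i,v)$ *good* if at least half of the units $u\in N(i)$ have $a_u\ge a_v$. Let $a_v'$ be the sum of $\lambda_i$ over the good pairs $(i,v)$.

For each large $i$, the good pairs include the $\lceil s_i/2\rceil$ largest values of $a_v^{-1/2}$. So $\sum_{v:a_v>0}a_v'/\sqrt{a_v}\ge\Psi/2$. The units with $a_v'\ge a_v/4$ therefore carry at least a quarter of $\Psi$. Positive values of $a_v$ lie in $[1,N^\beta]$, which is covered by at most $q$ intervals $[a,4a)$. Hence, for some $a$, the set

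$$P_0=\{v:a\le a_v<4a,\ a_v'\ge a_v/4\}$$

satisfies $|P_0|\sqrt a\ge\Psi/(8q)$. The set $W=\{v:a_v\ge a\}$ has size at most $\Psi/\sqrt a\le8q|P_0|$.

Sample $Q\subseteq W$ at rate $\delta$. By the Markov and Chernoff inequalities, the following both hold except with probability $1/4+Ne^{-\delta s_*/16}<1$:

- $|Q|\le32q\delta|P_0|\le|P_0|/4$;
- $|N(i)\cap Q|\ge\delta s_i/4\ge\beta L$ for every good pair $(i,v)$ with $v\in P_0$.

Fix such a set $Q$.

*Step 4: the switches.* Choose a maximal collection of disjoint subsets of $P_0\setminus Q$, each of size $LK$ and each contained in the neighborhood of a large unit, called its *host*. Let $P$ be their union and let $U=P_0\setminus(P\cup Q)$. Every large neighborhood contains fewer than $LK$ units of $U$. Using $a_v\ge\lambda_i$ for $v\in N(i)$, and then (8),

$$|U|\sqrt a\le\sum_{i\text{ large}}\lambda_i\sum_{v\in N(i)\cap U}a_v^{-1/2}\le LK\sum_i\sqrt{\lambda_i}\le\frac{4LK\Psi}{\sqrt{s_*}}\le\frac\Psi{32q}.$$

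Thus $|U|\le|P_0|/4$ and $|P|\ge|P_0|/2$. Arrange each chosen subset in a grid with $L$ rows and $K$ columns. The switches are the columns of all the grids. There are $n=|P|/L$ columns and $nL/K$ rows.

*Step 5: the template.* Let $k'=\lfloor k/2\rfloor$, so that $k'-1\ge k/5$. Fix a map from $[k]$ onto $[k']\times\{\pm1\}$. It gives each treatment $A_v$ a *color* $y_v$ and a *sign* $x_v$. Let $e_1',\dots,e'_{k'-1}$ be the nonconstant members of an orthonormal basis on $[k']$, as in Section 2.

For $v\in P$, select every term $(i,S\cup\{v\})$ such that $(i,v)$ is good, $S\subseteq N(i)\cap Q$ and $|S|=\beta-1$. Let $m_v$ be $(k'-1)^\beta$ times the number of these terms, and let $m=\min_vm_v$. By Step 3,

$$\Big(\frac{\delta k}{20\beta}\Big)^\beta\frac a4\le m_v\le D_v .$$

Together with $n\ge|P_0|/(2L)$, this proves (7).

For column $j$, the space $E_j$ has one coordinate for each $v$ in the column, each selected term $(i,S\cup\{v\})$, and each $\alpha\in[k'-1]^{S\cup\{v\}}$. In $\psi_{ij}$ this coordinate equals

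$$(Lm_v)^{-1/2}\,x_v\prod_{u\in S\cup\{v\}}e'_{\alpha_u}(y_u),$$

and it is zero in $\psi_{i'j}$ for $i'\ne i$.

Within each row, *tie* every color to the color of the first member. Within each column, tie every sign to the sign of the first member. Let $h_i$ be $8q^2$ times the number of violated ties in the grids hosted by $i$. A tie involves two members of $N(i)$, so $h_i\in\mathcal F_i$.

The assignment $H$ has all signs positive. It gives an independent uniform color to each unit of $Q$ and to each row. Its other colors are fixed arbitrarily.

*Step 6: verification.* A selected term of $v$ contributes exactly $(k'-1)^\beta/(Lm_v)$ to the squared norm, and all selected terms are distinct. This gives the dimension bound and the two norm conditions in (T1). Clearly $h(H)=0$. A host has at most $2(\Delta+1)$ ties. By (1) and the assumption on $T$, we get $\varepsilon h_i\le16q^2\sqrt{\gamma\beta}\le1/4$. So (T1) holds.

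For (T2), put two assignments in the same class if their colors agree on $P\cup Q$ and their signs agree in each column up to a common flip. Flipping column $j$ negates $\psi_j$, and it preserves $h$ and every other $\psi_{j'}$. A class is specified by the colors on $Q$, the first color of each row, and the state of each tie. A tie has one satisfied state and at most $k$ violated states. Since $|Q|\le64n/q^4$,

$$\log\sum_{\text{classes}}e^{-\eta h}\le\Big(|Q|+\frac{nL}K\Big)\log k+2Nke^{-q}\le\frac{65\Lambda n}{q^4}+2Nke^{-q}\le\frac{\eta^2n}2 .$$

For (T3), let $\Pi=I-(I+J_j)^{-1}$, so that $0\preceq\Pi\preceq I$ and $\Pi\preceq J_j$. Put $F=\Pi^{1/2}\psi_j(H)$. The members of a column lie in distinct rows. So, for each $i$, the coordinates of $\psi_{ij}(H)$ are orthogonal random variables with second moments at most $1/m$. It follows that

$$\mathbb E\|F\|^2\le\varepsilon^2\sum_{t,i}\frac{\|\psi_{ij}(A_t)\|^2}m=\gamma .$$

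Split $\psi_j(H)$ according to the set of independent colors on which each coordinate depends. Each part is centered in each of its colors and has a constant squared norm $b_S$. Applying $\Pi^{1/2}$ does not increase these norms. The parts that involve a given row color have total weight at most $1/L$. So do the parts that involve a given $u\in Q$, because $u$ occurs in at most a fraction $(\beta-1)/|N(i)\cap Q|\le1/L$ of the terms of each pair $(i,v)$. Lemma A.7 gives

$$\big(\mathbb E\|F\|^{2q}\big)^{1/q}\le(8q)^\beta(\gamma+q\beta/L)\le\frac1{2e}.$$

Hence $\mathbb P(\|F\|^2>1/2)\le e^{-q}$, which is (T3). ∎

**Proof of Theorem 4.4.** Since $p\le NT$, we have $\Lambda=\mathcal O(\log(NT))$. By (1), $T\ge\max_vD_v$, so Theorem 3.1 gives the upper bound. Theorem 4.3 gives the first lower bound.

For the second, note that $\Phi\le(\Delta+1)\sum_i\sqrt{p_i-1}$. Greedy coloring splits the units into $(\Delta+1)^2$ groups, each with disjoint neighborhoods. Applying Theorem 4.1 to the best group gives $NR_T^*\ge c\,\Phi\sqrt T/(\Delta+1)^3$. If $\beta=\Delta+1$, then $\Delta+1\le2\Lambda$, so this loss is logarithmic.

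Finally, let $b=\lceil\Lambda^{1/3}\rceil$. If $\beta\le b$, the first lower bound loses at most $\exp(C\Lambda^{2/3}\log\Lambda)$. If $\beta>b$, then

$$e^\Lambda\ge p\ge\binom{\Delta+1}b\ge\Big(\frac{\Delta+1}b\Big)^b .$$

So $\Delta+1\le b\exp(\Lambda^{2/3})$, and the second lower bound suffices. ∎
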